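# Small Sufficient Extensions of Linear Causal Abstractions: A Regularity Lemma and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal abstraction presupposes that a large causal model has a small summary. For linear Additive Noise Models, exact summaries rely on algebraic coincidences among the weights, and every confounder added to make a summary causally sufficient can be confounded in turn. We study when this regress can be stopped at the price of an error $\varepsilon$. First, we prove a regularity lemma. If the long paths of the low-level graph can be cut by deleting few edges, then, for all weights of bounded gain, any given variables extend to a causally sufficient abstract model whose size is independent of the number of low-level variables. This model predicts the given variables within $\varepsilon$ under every abstract intervention. The result covers layered networks, time series, and planar graphs. Second, for graph classes of bounded degree, the condition is also necessary. Some models on $d$ variables need $\Omega(d/\log d)$ abstract variables, even if the abstract model may be non-linear or cyclic. Third, for layered networks, the worst-case size is a tower of twos of height $\Theta(\varepsilon^{-2})$, and random Gaussian weights attain the lower bound.

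## 1 Introduction

Models of the climate, of an economy, or of a neural network have far more variables than anyone can reason about. Causal abstraction (Rubenstein et al., 2017; Beckers and Halpern, 2019) aims to replace them with a few aggregate variables that respond to interventions in the same way.

Massidda et al. (2026) observed that the variables a practitioner cares about rarely suffice, because the omitted ones confound them. For linear models, they construct *sufficient extensions* by adding abstract confounders, then confounders of those, and so on. Their abstractions are exact, so two low-level variables can be merged only if their effects are collinear. Accordingly, their experiments use low-level models that are generated from a small abstract one.

This leaves a prior question open: **does a large causal model have a small sufficient extension when none has been planted in it?** Tolerating an error does not obviously help. Each new variable brings new confounders, and it also brings new interventions that all the other variables must account for.

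We answer this question in terms of the long directed paths of the low-level graph. Our contributions are as follows.

1. We prove a **regularity lemma** for linear causal models. On depth-reducible graphs, every model of bounded gain has an approximate sufficient extension whose size is independent of the number of low-level variables. We need no faithfulness, low-rank, or non-collinearity assumption (Section 3).
2. We prove a **converse**. A bounded-degree class of graphs admits such a bound if and only if it contains no family of depth-robust subgraphs. On some graphs, no extension saves more than a logarithmic factor (Section 4).
3. We determine the **growth rate** for layered networks, which is a tower of height $\Theta(\varepsilon^{-2})$ (Section 5).

## 2 Background

We write samples as row vectors, and $\|\cdot\|$ for the Euclidean and spectral norms. A linear Additive Noise Model (ANM) $\mathcal L$ on $d$ variables is a system $x=xW+e$, where $W$ is supported on a directed acyclic graph (DAG). The exogenous terms are independent and centred, with variance at most one.

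For a set $R$ of variables, let $P_R$ be the diagonal matrix that zeroes the coordinates in $R$ and keeps the others. If $x_0$ is supported on $R$, the intervention $i=\operatorname{do}(R\gets x_0)$ yields

$$\mathcal L^i(e)=(eP_R+x_0)F_R,\qquad F_R=(I-WP_R)^{-1}.\tag{1}$$

We fix $b\ge1$ low-level variables, called the *given* variables, such as a treatment and an outcome. They may have any number of parents and children. In particular, a linear aggregate that we wish to predict can be appended as a childless given variable.

**Definition 1 (Extension).** An extension of size $k$ is a matrix $T\in\mathbb R^{d\times k}$ whose columns $t_h$ are unit vectors with disjoint supports $R_h$ and include the basis vectors of the given variables. It defines abstract variables $Y_h=xt_h$ with *relevant sets* $R_h$. Those that are not given are *new*. For $J\subseteq[k]$, let $R_J=\bigcup_{h\in J}R_h$. The intervention $i=\operatorname{do}(R_J\gets x_0)$ *realizes* $j=\operatorname{do}(Y_J\gets x_0T)$.

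**Definition 2 ($\varepsilon$-Sufficient Extension).** Let $\mathcal H$ be a linear ANM on $Y_1,\dots,Y_k$ that is causally sufficient, meaning that its exogenous terms $u=eS$ are independent. The variable $Y_h$ is *$\varepsilon$-consistent* if, for all $J$ and all $x_0$ supported on $R_J$,

$$\mathbb E\Big[\big(\mathcal L^i(e)\,t_h-\mathcal H^j(u)_h\big)^2\Big]\le\varepsilon^2\big(1+\|x_0\|^2\big).\tag{2}$$

The extension is *$\varepsilon$-sufficient* if, for some such $\mathcal H$ and $S$, every given variable is $\varepsilon$-consistent.

For $\varepsilon=0$, Equation 2 is the consistency condition of Massidda et al. (2024), imposed on interventions that set whole relevant sets (Geiger et al., 2025; Fan and Zhang, 2026). Massidda et al. (2026) ask for one matching realization of each abstract intervention. We ask that all realizations match, so that abstract interventions are unambiguous in the sense of Spirtes and Scheines (2004). The identity matrix is always a $0$-sufficient extension of size $d$.

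Since the error is absolute, we need to bound how much the model amplifies signals.

**Definition 3 (Gain).** Partition the variables into *modules*, such that no edge lies inside a module, the quotient graph is acyclic, and each given variable is a module by itself. The *background graph* is the quotient graph without the given variables. For a matrix $C$, let $[C]$ be the matrix of the spectral norms of its blocks. The *gain* of $\mathcal L$ is $\|(I-[W])^{-1}\|$.

The gain is finite and at least one. It is at most $1/(1-\rho)$ if $\|[W]\|\le\rho<1$. With singleton modules, this last condition is the analogue of walk-summability (Malioutov et al., 2006). With the layers of a network as modules, dense signed weight matrices enter only through their spectral norms.

**Example 1.** Let two childless given variables have all the other variables as independent common parents, with weight vectors of norm at most one. Each confounder then has a pair of weights. For generic weights no two pairs are collinear, so no exact merge is possible. Grouping the pairs by direction gives an $\varepsilon$-sufficient extension of size $O(1/\varepsilon)$. The difficulty starts when the confounders influence one another.

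Finally, let $\operatorname{tow}(0,x)=x$, $\operatorname{tow}(h+1,x)=2^{\operatorname{tow}(h,x)}$, and $\operatorname{tow}(h)=\operatorname{tow}(h,1)$. We write $\log^*x$ for the least $h$ with $\operatorname{tow}(h)\ge x$.

## 3 Theory of Small Sufficient Extensions

The *depth* of a DAG is the largest number of vertices on a directed path. Intuitively, the regress of confounders ends at the roots, so it is short when the depth is small. It turns out to be enough that the depth becomes small after deleting few edges.

**Definition 4 (Depth Reducibility).** A DAG is *$(\eta,D)$-reducible* if there is a random set of edges that contains each edge with probability at most $\eta$ and whose deletion always leaves depth at most $D$.

Many families are $(\eta,D)$-reducible for every $\eta>0$, with $D$ independent of the size of the graph.

- Suppose the vertices have integer levels and each edge climbs between $1$ and $r$ levels. Cutting after every $D$-th level, with a random offset as in Baker (1994), shows that the graph is $(r/D,D)$-reducible. This covers layered networks of any width and depth, and time series with lags between $1$ and $r$.
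- Every planar graph has a random vertex set that contains each vertex with probability at most $1/a$ and whose removal leaves treedepth $O(a^3\log a)$ (Dvořák and Sereni, 2020). Treedepth $t$ excludes paths with $2^t$ vertices. Hence planar DAGs of any degree are covered.

**Theorem 1 (Regularity Lemma).** *Let $\mathcal L$ have $b$ given variables and gain at most $\kappa$. Let $\varepsilon,\alpha\in(0,1]$, and let $\nu$ be any probability distribution on the low-level variables. Suppose that the background graph is $(\eta,D)$-reducible, and let*

$$\eta=\frac{\alpha\varepsilon^2}{24\,b\,\kappa^4},\qquad D'=(b+1)(D+1),\qquad K=\frac{64\,b\,\kappa^3\sqrt{D'}}{\varepsilon}.$$

*Then there is an $\varepsilon$-sufficient extension of size at most $\operatorname{tow}(D',K^2)$ with the following properties.*

1. *The new variables are also $\varepsilon$-consistent, except for some whose relevant sets have total $\nu$-mass at most $\alpha$. There are no exceptions if the background graph has depth at most $D$.*
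2. *If every low-level variable has at most $\Delta\ge1$ children, the size is at most $K^{(3\Delta)^{D'}}$.*

*Proof.* See Appendix A.1. ∎

The construction first deletes edges at random to bound the depth. It then moves from effects to causes, merging variables whose effects on the abstract variables built so far are *nearly* collinear. This second step is an approximate version of the recursion of Massidda et al. (2026).

The construction also tolerates estimated weights. If an estimate $\hat W$ satisfies the same hypotheses, then $\|F_R-\hat F_R\|\le\kappa^2\|W-\hat W\|$ for all $R$. The extension computed from $\hat W$ is therefore $(\varepsilon+\kappa^2\|W-\hat W\|)$-sufficient for $\mathcal L$.

## 4 Graphical Obstructions to Small Extensions

One might expect bounded gain to suffice on its own, since long paths then carry little weight. We show that it does not. Our lower bounds use models in which every background variable slightly confounds the given ones.

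**Definition 5 (Test Model).** Let $V$ be a set of $N$ variables, partitioned into modules. Let $A$ be a matrix supported on a DAG over $V$ with $\|[A]\|\le1$. Let $\rho\in(0,1/10]$, and let $\xi\colon V\to\{1+1/q,1+2/q,\dots,2\}$ be a labelling. The test model has coefficients $\rho A$ and standard Gaussian exogenous terms on $V$, and two childless given variables

$$X_1=N^{-1/2}\sum_{v\in V}X_v+E_1,\qquad X_2=N^{-1/2}\sum_{v\in V}\xi_vX_v+E_2.$$

The terms $E_1,E_2$ have variance at most $\varepsilon^2$, where $\varepsilon$ is the accuracy under consideration.

A test model has gain at most $(1+\sqrt5)/(1-\rho)<4$. By Equation 1, under an intervention on $R\subseteq V$, the total effects of $V$ on $X_1$ and $X_2$ are the column vectors $f_R/\sqrt N$ and $g_R/\sqrt N$, where

$$f_R=\mathbf 1+\rho AP_Rf_R,\qquad g_R=\xi+\rho AP_Rg_R.\tag{3}$$

### 4.1 Necessary Conditions for Sufficiency

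Intuitively, causal sufficiency forces almost every variable of $V$ to be relevant. Consistency then forces the variables in one relevant set to share a label and to act alike on the other relevant sets.

**Lemma 2 (Rigidity).** *Fix an $\varepsilon$-sufficient extension of a test model, and let $h$ range over its new variables.*

*(a) The new variables can be labelled so that at most $(33q\varepsilon)^2N$ variables of $V$ are lost. Here a variable is lost if it is not relevant, or if its label differs from that of its abstract variable.*

*(b) Let $\Lambda\subseteq V$ satisfy*

$$\varepsilon^2N\le\rho^4|\Lambda|\quad\text{and}\quad\big\|\big(\rho AP_R(f_R-\mathbf 1)\big)|_\Lambda\big\|\le2\rho^2\sqrt{|\Lambda|}\ \text{ for all }R\subseteq V.\tag{4}$$

*Let $Q_h$ restrict a vector to $R_h\cap\Lambda$ and project it onto the orthogonal complement of the restriction of $t_h$. Then, for any disjoint sets $I_1,\dots,I_m$ of new variables,*

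$$\sum_h\ \sum_{i:\,h\notin I_i}\big\|Q_hA\mathbf 1_{R_{I_i}}\big\|^2\le72\rho^2|\Lambda|.\tag{5}$$

*Proof.* See Appendix A.2. ∎

The proof uses neither linearity nor acyclicity of $\mathcal H$. **All our lower bounds therefore hold for non-linear and cyclic abstract models**, provided that they have a unique solution under each intervention and that their exogenous terms are independent functions of $e$.

### 4.2 Depth-Robust Graphs

**Definition 6 (Depth Robustness).** A DAG on $n$ vertices is *$(\eta,D)$-robust* if its depth exceeds the integer $D$ after the deletion of any set of at most $\eta n$ vertices.

A small extension acts as a finite automaton that generates the labels along most directed paths. A depth-robust graph has too many long paths for this to be possible with random labels.

**Theorem 3 (Incompressibility).** *For all $\eta\in(0,1)$ and $\Delta\ge1$, there are $\varepsilon,c>0$ with the following property. Every $(\eta,D)$-robust DAG with $n\ge2$ vertices and maximum degree at most $\Delta$ is the background graph of a test model, with singleton modules, whose $\varepsilon$-sufficient extensions all have size at least $\min\{2^D,\ cn/\log_2n\}$.*

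*Proof.* See Appendix A.3. ∎

**Corollary 4.** *There are $\varepsilon>0$ and arbitrarily large linear ANMs, with two given variables, gain at most $4$, and bounded degree among the other variables, whose $\varepsilon$-sufficient extensions all have size $\Omega(d/\log d)$.*

*Proof.* Schnitger (1983) gives constants $c_0,\Delta_0>0$ and arbitrarily large $n$-vertex DAGs of indegree at most $\Delta_0$ that keep a directed path of length $n^{2/3}$ after the deletion of any $c_0n$ vertices; see also Blocki and Cinkoske (2021, Section 3.2). Remove the vertices of outdegree above $2\Delta_0/c_0$, of which there are at most $c_0n/2$. For large $n$, the rest is $(c_0/2,\lceil\log_2n\rceil)$-robust, so Theorem 3 applies. ∎

For bounded degree, depth robustness is the only obstruction.

**Theorem 5 (Dichotomy).** *Let $\mathcal C$ be a class of DAGs of bounded maximum degree that is closed under subgraphs. The following are equivalent.*

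1. *For all $b,\kappa,\varepsilon$, there is $k$ such that every linear ANM with singleton modules, $b$ given variables, gain at most $\kappa$, and background graph in $\mathcal C$ has an $\varepsilon$-sufficient extension of size at most $k$.*
2. *For every $\eta>0$, there is $D$ such that every graph in $\mathcal C$ is $(\eta,D)$-reducible.*
3. *For every $\eta>0$, there is $D$ such that no graph in $\mathcal C$ is $(\eta,D)$-robust.*

*Proof.* See Appendix A.4. ∎

## 5 The Size of Extensions in Layered Networks

The tower in Theorem 1 arises because $k$ abstract variables can be influenced in exponentially many directions, each of which needs its own abstract confounder. We show that this growth occurs for random weights.

The *Gaussian network* of width $n$ and depth $L$ is the following test model. Its modules are layers $V_1,\dots,V_L$ of $n$ variables each. The block of $A$ from $V_{\ell+1}$ to $V_\ell$ is $\Gamma_\ell/(3\sqrt n)$, where the entries of the matrices $\Gamma_\ell$ are independent standard Gaussians, and all other blocks are zero. We set $\rho=1/400$ and $q=16\cdot10^4$, and take any labelling that uses each label at most $2n/q$ times on $V_1$. The constants are not optimized.

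**Theorem 6 (Tower Lower Bound).** *Let $n\ge4\cdot10^6$ and $\varepsilon=10^{-8}/\sqrt L$. With probability at least $1-2Le^{-n/2}$, the Gaussian network has gain at most $4$ and all its $\varepsilon$-sufficient extensions have size at least $\min\{\operatorname{tow}(L),\ n/400\}$.*

*Proof.* See Appendix A.5. ∎

Thus $\log^*n$ layers already force a number of abstract variables proportional to the width.

**Corollary 7 (Optimal Tower Height).** *Consider all linear ANMs with two given variables, gain at most $4$, and a directed path of modules as background graph. Let $k(\varepsilon)$ be the least integer such that each of them has an $\varepsilon$-sufficient extension of size at most $k(\varepsilon)$. Then $\log^*k(\varepsilon)=\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$.*

*Proof.* A path is $(1/D,D)$-reducible, so Theorem 1 applies with $\alpha=1$ and $D=O(\varepsilon^{-2})$. For the lower bound, apply Theorem 6 with $L=\lfloor10^{-16}\varepsilon^{-2}\rfloor$ and $n$ large. ∎

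## 6 Related Work

Approximate abstraction was formalized by Beckers et al. (2020), who measure the error of a proposed abstract model. Learning methods typically fix the abstract graph (Kekić et al., 2024) or assume a structure that guarantees an abstraction, such as low rank (Saulus et al., 2026). Closest to our setting, Massidda et al. (2026) introduce sufficient extensions, the collinearity criterion, and the backward recursion on which Theorem 1 builds. Merging units with similar weights is also used to reduce neural networks (Prabhakar, 2021). None of these works bounds the number of abstract variables that an arbitrary linear model needs.

Theorem 1 is modelled on the regularity lemma of Szemerédi (1978). For graphs, Gowers (1997) proved that a tower is necessary, and Fox and Lovász (2017) showed that its height is $\Theta(\varepsilon^{-2})$ in one formulation. Our proofs do not use these results. Approximating a finite-dimensional subspace by disjointly supported vectors is a classical device (Pełczyński and Rosenthal, 1975).

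Finally, depth reduction and depth-robust graphs come from Erdős et al. (1975), Valiant (1977), and Schnitger (1983). Definition 4 is a directed version of fractional fragility (Dvořák and Sereni, 2020). The passage from uniform to weighted deletion in Theorem 5 follows an argument used for hyperfinite graphs (Romero et al., 2021).

## 7 Conclusion

We showed that small, causally sufficient, approximate abstractions exist for all weights of bounded gain when the low-level graph is depth-reducible. For bounded degree, this condition is also necessary. Even when a bound independent of $d$ exists, it can be a tower. Abstractions of practical size must therefore rely on further structure in the low-level model.

Two limits remain. The converse in Theorem 5 is open for unbounded degree. Also, our lower bounds concern scalar linear aggregates with disjoint relevant sets, as in Massidda et al. (2024, 2026). This restriction matters: in a test model, the single two-dimensional variable $(\sum_vX_v,\sum_v\xi_vX_v)$ removes all confounding. The lower bounds thus measure the cost of requiring scalar variables that can be manipulated separately.

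## Appendix A. Proofs

### A.1 Theorem 1

Inequalities between matrices or vectors are entrywise. For a vector $t$, let $[t]$ list the norms of its restrictions to the modules. We use $\|C\|\le\|[C]\|$, the bound $[CC']\le[C][C']$, and the monotonicity of the spectral norm on non-negative matrices.

Let $\Omega=(I-[W])^{-1}=\sum_{j\ge0}[W]^j$. If $W^\circ$ is obtained from $W$ by zeroing blocks and $F_R^\circ=(I-W^\circ P_R)^{-1}$, then $[W^\circ]$, $[F_R]$, and $[F_R^\circ]$ are all at most $\Omega$. Hence $W^\circ$, $F_R$, and $F_R^\circ$ have norm at most $\kappa$.

**Step 1: Pruning.** We find a matrix $W^\circ$ whose graph has depth at most $D'$, and a set $X^*$ of variables. The set contains the given variables, has $\nu(X^*)\ge1-\alpha$, and satisfies

$$\|(F_R-F_R^\circ)t\|\le\varepsilon/2\quad\text{for all }R\text{ and all unit vectors }t\text{ supported on }X^*.\tag{6}$$

If the background graph has depth at most $D$, take $W^\circ=W$ and let $X^*$ contain every variable.

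Otherwise, sample the edge set of Definition 4 and zero the corresponding blocks of $W$. The given variables split any remaining path into at most $b+1$ segments of at most $D$ vertices each. Hence the depth is at most $D'$.

Let $C=[W]\Omega\le\Omega$ and $C^\circ=[W-W^\circ]\Omega$. Then $C^\circ\le C$ and $\mathbb EC^\circ\le\eta C$. The identity $F_R-F_R^\circ=F_R(W-W^\circ)P_RF_R^\circ$ gives

$$\|(F_R-F_R^\circ)t\|\le\kappa\,\|C^\circ[t]\|,\tag{7}$$

and the right-hand side does not depend on $R$.

Since $\|C\|\le\kappa$, the series $p=\sum_{j\ge0}(C^\top C/2\kappa^2)^j\mathbf 1$ converges to a positive vector with $C^\top Cp\le2\kappa^2p$. Put $Q=(C^\circ)^\top C^\circ$. Then

$$\mathbb E[Qp]\le(\mathbb EC^\circ)^\top Cp\le2\eta\kappa^2p.$$

Let $\lambda=\varepsilon^2/(4\kappa^2)$. Call a module $B$ *good* if $(Qp)_B\le\lambda p_B$, and let $X^*$ be the union of the good modules. By Markov's inequality, each module fails to be good with probability at most $2\eta\kappa^2/\lambda=\alpha/(3b)$. Thus $X^*$ misses a given variable with probability at most $1/3$. By Markov's inequality again, $\nu(X^*)<1-\alpha$ with probability at most $1/3$. Fix an outcome where neither event occurs.

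Let $Q_*$ and $p_*$ be the restrictions of $Q$ and $p$ to the good modules. The matrix $Q_*$ is symmetric and non-negative, and $Q_*p_*\le\lambda p_*$ with $p_*$ positive. Its spectral radius, and hence its norm, is therefore at most $\lambda$. So $\|C^\circ[t]\|\le\sqrt\lambda$ for every unit vector $t$ supported on $X^*$, and Equation 7 gives Equation 6.

**Step 2: Clustering.** Let $\delta=\varepsilon/(4\kappa^2)$. We build an extension $T$ and an acyclic coefficient matrix $M$ such that

$$\|W^\circ T-TM\|\le\delta.\tag{8}$$

The *level* of a variable $v$ is the largest number of vertices on a directed path of $W^\circ$ that starts at $v$. Children have lower levels than their parents. We process the levels $\ell=1,\dots,D'$ in order.

Suppose that $k_{\ell-1}$ columns have been built, all supported on lower levels, where $k_0=0$. For $v$ at level $\ell$, let $a_v\in\mathbb R^{k_{\ell-1}}$ be the product of row $v$ of $W^\circ$ with these columns.

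- A given variable $v$ receives its basis vector as a column of $T$, and $a_v$ as its row of $M$.
- Any other variable with $a_v=0$ is left non-relevant.
- For the remaining variables, let $\theta_\ell=\delta/(\kappa\sqrt{D'k_{\ell-1}})$. Choose a maximal $\theta_\ell$-separated subset of the unit vectors $a_v/\|a_v\|$, and assign each $v$ to a chosen vector $\mu$ within distance $\theta_\ell$. Group the variables by $\mu$ and by membership in $X^*$. For each group, let $\sigma^2$ be the sum of $\|a_v\|^2$ over the group. Add to $T$ the column with entries $\|a_v\|/\sigma$ on the group, and add to $M$ the row $\sigma\mu$.

Rows are padded with zeros in the later columns. Every edge of $M$ lowers the level, so $M$ is acyclic.

Columns built at step $\ell$ or later contain no child of a variable $v$ at level $\ell$. Hence row $v$ of $W^\circ T$ is $a_v$, padded with zeros. Row $v$ of $TM$ equals $a_v$ in the first two cases and $\|a_v\|\mu$ in the third. The sum of $\|a_v\|^2$ over level $\ell$ is at most $\kappa^2k_{\ell-1}$. Each level therefore contributes at most $\delta^2/D'$ to the squared Frobenius norm of $W^\circ T-TM$, which proves Equation 8.

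**Step 3: Size.** For $\theta\le1$, a $\theta$-separated set of unit vectors in $\mathbb R^k$ has at most $(3/\theta)^k$ elements. Suppose $k_{\ell-1}\le x$ with $x\ge K$. Then $x\ge16$, $b\le x$, and $3/\theta_\ell\le x^{3/2}$, so

$$k_\ell\le2x+2x^{3x/2}\le x^{2x}.$$

Since $(x^{2x})^2\le2^{x^2}$ for $x\ge16$, induction gives $k_\ell^2\le\operatorname{tow}(\ell,K^2)$.

If every variable has at most $\Delta$ children, each $a_v$ has at most $\Delta$ non-zero entries. These vectors lie in at most $x^\Delta$ subspaces of dimension at most $\Delta$. Hence $k_\ell\le2x+2x^{5\Delta/2}\le x^{3\Delta}$, which gives the second size bound.

**Step 4: Consistency.** Let $\mathcal H$ have coefficients $M$ and exogenous terms $u=eT$. These are independent because the columns of $T$ have disjoint supports.

Fix $J$, and let $R=R_J$, $G_J=(I-MP_J)^{-1}$, and $z=eP_R+x_0$. Since $P_RT=TP_J$, we have $\mathcal L^i(e)T=zF_RT$ and $\mathcal H^j(u)=zTG_J$. Moreover,

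$$F_R^\circ T-TG_J=F_R^\circ(W^\circ T-TM)P_JG_J.$$

The columns of $T$ are orthonormal, so $\|G_J\|=\|TG_J\|\le\kappa+\kappa\delta\|G_J\|$. As $\kappa\delta\le1/2$, this gives $\|G_J\|\le2\kappa$. Therefore $\|F_R^\circ T-TG_J\|\le2\kappa^2\delta=\varepsilon/2$.

If $R_h\subseteq X^*$, Equation 6 now shows that column $h$ of $F_RT-TG_J$ has norm at most $\varepsilon$. For any vector $w$, we have $\mathbb E(zw)^2\le(1+\|x_0\|^2)\|w\|^2$, so $Y_h$ is $\varepsilon$-consistent. All other relevant sets lie outside $X^*$, so their total $\nu$-mass is at most $\alpha$. ∎

### A.2 Lemma 2

**Interventions are unambiguous.** Let $J$ be a set of new variables and $R=R_J$. We claim that

$$\sum_{h\in J}\operatorname{dist}\big(f_R|_{R_h},\ \mathbb Rt_h\big)^2\le\varepsilon^2N,\tag{9}$$

and likewise for $g_R$. Let $w$ be supported on $R$ and equal, on each $R_h$, to the component of $f_R|_{R_h}$ orthogonal to $t_h$. Suppose $w\ne0$. For $s>0$, the assignments $x_0=0$ and $x_0=sw^\top/\|w\|$ realize the same abstract intervention, while the resulting values of $X_1$ differ by $s\|w\|/\sqrt N$. By Equation 2, this difference is at most $\varepsilon+\varepsilon\sqrt{1+s^2}$. Letting $s\to\infty$ gives $\|w\|\le\varepsilon\sqrt N$. The same argument applies to $X_2$ and $g_R$.

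**Almost all variables are relevant.** Now let $R$ be the union of all the new relevant sets. Write $f=f_R$, $g=g_R$, and $s^2=|V\setminus R|/N$. Equation 3 and $\rho\le1/10$ give

$$\frac{\|P_Rf\|}{\sqrt N}\le\frac{10s}9,\quad\frac{\|P_Rg\|}{\sqrt N}\le\frac{20s}9,\quad\frac{\|f-\mathbf 1\|}{\sqrt N}\le\frac s9,\quad\frac{\|g-\xi\|}{\sqrt N}\le\frac{2s}9.\tag{10}$$

Define $Z_1=N^{-1/2}\sum_{v\in V\setminus R}f(v)E_v$, and define $Z_2$ in the same way from $g$. Using $fg=\xi+(g-\xi)+(f-\mathbf 1)g$ on $V\setminus R$, we get

$$\mathbb E[Z_1Z_2]\ge\Big(1-\frac29-\frac{20}{81}\Big)s^2\ge\frac{s^2}2.$$

Set $R$ and $X_2$ to zero. Then $X_1=Z_1+E_1$ in $\mathcal L$. In $\mathcal H$, every other variable is fixed, so the counterpart of $X_1$ is a function $\varphi_1$ of its own exogenous term. By Equation 2, $\|Z_1-\varphi_1\|_{L^2}\le2\varepsilon$. Symmetrically, $\|Z_2-\varphi_2\|_{L^2}\le2\varepsilon$ for some $\varphi_2$ independent of $\varphi_1$. Centring $\varphi_1$ and $\varphi_2$ preserves both bounds and makes $\mathbb E[\varphi_1\varphi_2]=0$. Hence

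$$\mathbb E[Z_1Z_2]=\mathbb E[(Z_1-\varphi_1)Z_2]+\mathbb E[\varphi_1(Z_2-\varphi_2)]\le7\varepsilon s+4\varepsilon^2.$$

The two bounds on $\mathbb E[Z_1Z_2]$ imply $s\le15\varepsilon$.

**Proof of (a).** By Equations 9 and 10, the restrictions of $\mathbf 1$ and $\xi$ to $R$ lie within $3\varepsilon\sqrt N$ and $5\varepsilon\sqrt N$, respectively, of the span of the $t_h$. So there are vectors $c_h\in\mathbb R^2$ with

$$\sum_h\sum_{v\in R_h}\|(1,\xi_v)-t_h(v)c_h\|^2\le34\varepsilon^2N.$$

For each $h$, fix a line through the origin that contains $c_h$. At most one label $\xi'$ has $(1,\xi')$ within $1/(5q)$ of this line. Indeed, two such points have norm at most $\sqrt5$, so their determinant is at most $2\sqrt5/(5q)<1/q$ in absolute value. But this determinant is the difference of their labels.

Give $h$ this label if it exists, and any label otherwise. Each mislabelled variable contributes at least $1/(25q^2)$ to the sum. The number of lost variables is therefore at most $(850q^2+225)\varepsilon^2N\le(33q\varepsilon)^2N$.

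**Proof of (b).** For $R=R_J$, write $f_R=\mathbf 1+\rho A\mathbf 1_{V\setminus R}+\rho AP_R(f_R-\mathbf 1)$. Restricting to $\Lambda$ does not increase the distances in Equation 9. With Equation 4, this gives

$$\sum_{h\in J}\big\|Q_h(\mathbf 1+\rho A\mathbf 1_{V\setminus R_J})\big\|^2\le9\rho^4|\Lambda|\quad\text{for every }J.$$

Choose $J$ at random. Include each $I_i$ independently with probability $1/2$, and always include the other new variables. Each $h$ belongs to $J$ with probability at least $1/2$. Given $h\in J$, the vector $\mathbf 1_{V\setminus R_J}$ is a fixed vector plus $\frac12\sum_{i:h\notin I_i}s_i\mathbf 1_{R_{I_i}}$, where the $s_i$ are independent uniform signs. The conditional expectation of the term of $h$ is thus at least $\frac{\rho^2}4\sum_{i:h\notin I_i}\|Q_hA\mathbf 1_{R_{I_i}}\|^2$. Taking expectations gives Equation 5. ∎

### A.3 Theorem 3

Take $q$, $c$, and $\xi$ from Lemma 8 in Appendix B. Let $A$ be the adjacency matrix divided by $\Delta$. Its row and column sums are at most one, so $\|[A]\|\le1$. Choose $\rho\le1/10$ such that

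$$(33q\rho^2)^2+144\Delta^2\rho^2\le\eta/2,$$

and set $\varepsilon=\rho^2$. Equation 4 holds for $\Lambda=V$, because $\|f_R-\mathbf 1\|\le\rho\sqrt n/(1-\rho)$.

Fix an $\varepsilon$-sufficient extension. For $v\in R_h$ and a new variable $i\ne h$, let $a_v(i)$ be the number of children of $v$ in $R_i$, divided by $\Delta$. Apply Equation 5 with each new variable as its own group. It provides vectors $m_h$, indexed by $i\ne h$, such that

$$\sum_h\sum_{v\in R_h}\|a_v-t_h(v)m_h\|^2\le72\rho^2n.$$

Let the *list* of $h$ consist of the $\Delta$ indices $i\ne h$ with the largest $|m_h(i)|$, or of all of them if there are fewer. Call $v\in R_h$ *deviant* if it has a child in some $R_i$ with $i\ne h$ outside the list.

Since $v$ has at most $\Delta$ children, a deviant $v$ has $a_v(i')=0$ for some $i'$ in the list. With $y=t_h(v)m_h(i)$, the coordinates $i$ and $i'$ give

$$\|a_v-t_h(v)m_h\|^2\ge(a_v(i)-y)^2+y^2\ge\frac1{2\Delta^2}.$$

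So at most $144\Delta^2\rho^2n$ vertices are deviant. By Lemma 2(a) and the choice of $\rho$, at most $\eta n/2$ vertices are deviant or lost.

Map every other vertex to its abstract variable. With the labels and lists above, this is a description of $\xi$ in the sense of Appendix B, with one state for each new variable. Lemma 8 gives the bound when $\min\{2^D,cn/\log_2n\}\ge2$. Otherwise, the two given variables already give it. ∎

### A.4 Theorem 5

Theorem 1 gives (2) ⇒ (1). If (3) fails, then for some $\eta$ the class contains $(\eta,D)$-robust graphs for every $D$. They have more than $D$ vertices, so Theorem 3 contradicts (1) with $b=2$ and $\kappa=4$. It remains to prove (3) ⇒ (2).

Let $\Delta\ge1$ bound the degree, and fix $\eta\le1$. Put $\beta=\eta/6$, $r=\Delta/\beta$, and $s=\lceil1/\beta\rceil$. Let $D\ge1$ be given by (3) for the fraction $\beta r^{-s}$.

Take a graph in $\mathcal C$ and any probability distribution $\pi$ on its vertices. Delete the vertices of zero mass, and define the *rank* of each remaining vertex as $\lfloor\log_r\pi_v\rfloor$. We make three further deletions, each of mass at most $\beta$.

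1. Delete every vertex that has a neighbour whose rank is larger by at least two. Its mass is at most $1/r$ times that of this neighbour, so the deleted mass is at most $\Delta/r=\beta$.
2. Delete the lightest residue class of ranks modulo $s$.
3. Adjacent vertices now differ in rank by at most one, and one residue class is absent. Within each connected component, masses therefore differ by a factor of at most $r^s$. By (3), deleting at most a $\beta r^{-s}$ fraction of the vertices of the component leaves depth at most $D$. This costs at most a $\beta$ fraction of its mass.

Hence, for every $\pi$, some vertex set of mass at most $\eta/2$ reduces the depth to at most $D$. By the minimax theorem, there is a distribution over such depth-reducing sets that includes each vertex with probability at most $\eta/2$. Deleting the edges incident to the sampled set proves $(\eta,D)$-reducibility. ∎

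### A.5 Theorem 6

**Parameters.** Let $m_1=10^4$ and $m_{\ell+1}=\min\{\lfloor2^{m_\ell/200}\rfloor,\lfloor n/400\rfloor\}$. Then $m_\ell\ge10^4$ for all $\ell$. Since $\lfloor2^{2y}\rfloor\ge400\cdot2^y$ for $y\ge25$, induction with $y=m_\ell/400$ gives

$$m_\ell\ge\min\{400\operatorname{tow}(\ell),\ \lfloor n/400\rfloor\}.$$

By the Gaussian facts in Appendix B, $\|\Gamma_\ell\|>3\sqrt n$ has probability at most $e^{-n/2}$. Hence, with probability at least $1-2Le^{-n/2}$, every $\Gamma_\ell$ has norm at most $3\sqrt n$ and satisfies Lemma 9 with $m=m_\ell$ and $m'=4m_{\ell+1}$. We work on this event. Then $\|[A]\|\le1$, so the gain is at most $4$.

Fix an $\varepsilon$-sufficient extension. Since $N=Ln$, we have $\varepsilon^2N=10^{-16}n\le\rho^4n$, and Lemma 2(a) leaves at most $n/8$ variables lost. Induction on the layers in Equation 3 gives $\|f_R|_{V_\ell}\|\le\sqrt n/(1-\rho)$ for all $\ell$ and $R$. As $\rho AP_R(f_R-\mathbf 1)=(\rho AP_R)^2f_R$, Equation 4 holds whenever $\Lambda$ is a layer.

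A *cell* of layer $\ell$ is a non-empty set $R_h\cap V_\ell$. It is *small* if it has at most $n/(4m_\ell)$ elements, and *large* otherwise. We prove by induction that the large cells cover at most $n/4$ variables of each layer. The small cells then cover at least $n/2$.

**Base case.** A large cell of layer $1$ has more than $4n/q$ elements, and at most $2n/q$ of them carry the label of its abstract variable. At least half of its elements are therefore lost. So the large cells cover at most $n/4$ variables.

**Inductive step.** Let $m=m_\ell$. The small cells cover at least $n/2$ variables of layer $\ell$. By collecting them greedily, we obtain disjoint sets $I_1,\dots,I_m$ of new variables such that each $S_i=R_{I_i}\cap V_\ell$ has between $n/(4m)$ and $n/(2m)$ elements.

Let $Z$ be the matrix with columns $Z_i=\Gamma_\ell\mathbf 1_{S_i}/\sqrt{|S_i|}$. On $\Lambda=V_{\ell+1}$, the vector $A\mathbf 1_{R_{I_i}}$ equals $Z_i$ times a scalar whose square is $|S_i|/(9n)\ge1/(36m)$.

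Consider a cell $C=R_h\cap\Lambda$, and let $Z_C$ be the submatrix of $Z$ with rows in $C$. Replace each column $i$ with $h\notin I_i$ by its projection onto $t_h|_C$. At most one column is not replaced, so the result has rank at most two. In the notation of Lemma 9,

$$\sum_{i:\,h\notin I_i}\|Q_hA\mathbf 1_{R_{I_i}}\|^2\ge\frac{\operatorname{res}(Z_C)^2}{36m}.$$

Layer $\ell+1$ has fewer than $4m_{\ell+1}$ large cells. If they covered more than $n/4$ variables, Lemma 9 would make the left-hand side of Equation 5 at least $n/1296$. This is impossible, because $72\rho^2n<n/2000$. The induction is complete.

**Conclusion.** The small cells cover at least $n/2$ variables of layer $L$. Their number is therefore at least $2m_L\ge\min\{\operatorname{tow}(L),n/400\}$, and they belong to distinct abstract variables. ∎

## Appendix B. Additional Theoretical Results

### B.1 Labellings without Short Descriptions

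Let $\mathcal G$ be an $(\eta,D)$-robust DAG with $n\ge2$ vertices and maximum degree at most $\Delta$. A *$k$-state description* of a labelling $\xi$ assigns to each of $k$ states a label and a list of at most $\Delta$ states. It also assigns a state to all but at most $\eta n/2$ vertices, subject to two conditions:

- each such vertex carries the label of its state;
- for each edge $v\to v'$ between such vertices, the state of $v'$ either equals that of $v$ or belongs to its list.

**Lemma 8 (Incompressible Labelling).** *Let $q=\lceil4^{1+1/\eta}\Delta(\Delta+1)\rceil$, $c=\eta/(4\Delta+4\log_2q)$, and $k=\lfloor\min\{2^D,cn/\log_2n\}\rfloor$. If $k\ge2$, some labelling with $q$ labels has no description with at most $k$ states.*

*Proof.* By adding unused states and padding the lists, we may assume that there are exactly $k$ states and that each list is a $\Delta$-tuple. Let $\ell=\lceil\log_2k\rceil\le D$ and $m=\lceil\eta n/(2\ell)\rceil$, so that $m\ell\ge\eta n/2$.

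Given a description, we can greedily pick $m$ vertex-disjoint directed paths, each with $\ell$ vertices that all have a state. Indeed, fewer than $\eta n$ vertices are stateless or already used before each pick, so robustness provides another path.

The labels on these paths are determined by three choices.

- The labels and lists of the states: at most $(qk^\Delta)^k\le2^{k(\Delta+\log_2q)\log_2n}\le2^{\eta n/4}$ options.
- The paths, specified by the set of their first vertices and by their steps: at most $2^n\Delta^{m\ell}\le(4^{1/\eta}\Delta)^{m\ell}$ options.
- The states along the paths: at most $k^m(\Delta+1)^{m\ell}\le(2\Delta+2)^{m\ell}$ options.

A uniformly random labelling agrees with any fixed combination of choices with probability $q^{-m\ell}$. By the choice of $q$, it has a description with probability at most $2^{\eta n/4}2^{-m\ell}<1$. ∎

### B.2 Gaussian Matrices Resist Clustering

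We use two standard facts. A standard Gaussian $a\times m$ matrix $Z$ satisfies $\mathbb E\|Z\|\le\sqrt a+\sqrt m$ (Davidson and Szarek, 2001). If $\Phi$ is $1$-Lipschitz in the Frobenius norm, then $\operatorname{Var}\Phi(Z)\le1$, and each one-sided deviation of size $s$ from the mean has probability at most $e^{-s^2/2}$ (Boucheron et al., 2013).

Let $\operatorname{res}(Z)$ be the Frobenius distance from $Z$ to the matrices of rank at most two.

**Lemma 9 (Uniform Residual Bound).** *Let $\Gamma$ be a standard Gaussian $n\times n$ matrix, $m\ge10^4$, and $m'\le\min\{4\cdot2^{m/200},n/100\}$. With probability at least $1-e^{-n}$, the following holds. For all disjoint non-empty sets $S_1,\dots,S_m\subseteq[n]$ and all disjoint, possibly empty, sets $C_1,\dots,C_{m'}\subseteq[n]$ of total size at least $n/4$, the matrix $Z$ with columns $\Gamma\mathbf 1_{S_i}/\sqrt{|S_i|}$ satisfies*

$$\sum_{j=1}^{m'}\operatorname{res}(Z_{C_j})^2\ge\frac{nm}{36}.$$

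*Proof.* Fix the sets. Since the $S_i$ are disjoint, $Z$ is a standard Gaussian $n\times m$ matrix. Let $\Phi$ be the square root of the sum. It is the Frobenius distance from $Z$ to a fixed set of matrices, so it is $1$-Lipschitz.

We have $\operatorname{res}(Z_C)^2\ge\|Z_C\|_F^2-2\|Z_C\|^2$, and the two facts give $\mathbb E\|Z_C\|^2\le2|C|+2m+1$. Hence

$$\mathbb E\Phi^2\ge\frac{(m-4)n}4-2m'(2m+1)\ge0.15\,nm.$$

Since $\operatorname{Var}\Phi\le1$, we get $\mathbb E\Phi\ge\sqrt{nm}/3$. Thus $\Phi<\sqrt{nm}/6$ with probability at most $e^{-nm/72}$.

The number of choices of the sets is at most

$$\big((m+1)(m'+1)\big)^n\le\big(5(m+1)2^{m/200}\big)^n\le e^{nm/100}.$$

A union bound gives a failure probability of at most $e^{-nm(1/72-1/100)}\le e^{-n}$. ∎
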